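\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eos}{\langle\mathrm{end}\rangle}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Two Edits from the End: A Short Proof of the\\ Regret Bound for Projected Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected distillation trains a language model on corrected versions of its own attempts. The model
is therefore scored on one sequence of prefixes and earns its return on another.
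\citet{deshmukh2026} bound the cost of this mismatch by $\eta mH$, where $m$ is the mean edit size,
$H$ the horizon, and $\eta$ a Lipschitz constant for the expected optimality gap. Their proof aligns
each attempt with its correction and transfers the loss between the two. We show that neither step
is needed. Every nonempty prefix is within two edits of a terminated one, where the gap is zero, so
its expected gap is at most $2\eta$. A correction that changes anything also takes at least two
edits. These two facts give the theorem, under its original hypotheses, by a two-case inequality and
a telescoping sum. The proof also replaces $m$ by $2p\le\min\{m,2\}$, where $p$ is the probability
that an attempt is changed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A student model that never solves a problem can still learn from a repaired copy of its failed
attempt. In \emph{projected distillation} \citep{deshmukh2026}, a second model, the projector, makes
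these repairs afresh in each training round. The main theorem of that work bounds the regret of the
best iterate by a fitting term plus a drift term $\eta mH$.

The drift term suggests that a proof must track how far the corrected prefix has moved from the
student's prefix at each position, and the original proof does so. We compare the student's prefix
with a different history: the same prefix with its last token overwritten by the terminal symbol.
That history is at distance at most two and has nothing left to lose. The only remaining question
about the edit is whether it changed anything.

\head{Our contributions.}
\begin{enumerate}
  \item We prove Theorem~1 of \citet{deshmukh2026} directly from the definitions, with no sequence
  alignment and no auxiliary lemmas. The statement is in Sec.~\ref{sec:theory} and the whole proof is
  Appendix~\ref{app:bound}.
  \item The same proof gives the smaller drift $2\eta pH$, which is linear in the horizon for
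  corrections of every size.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\noindent\textbf{Regret bounds for imitation.}
Three ideas used below are standard. Writing regret as a sum of one-step gaps is the performance
difference identity of \citet{kakade2002}. Charging each disagreement with an expert at the largest
one-step gap is the argument of \citet[Theorem~2.2]{ross2011}. Splitting on whether the learner has
left the expert's trajectory goes back to the behavior-cloning analysis of \citet{ross2010}, and
\citet{foster2024} give a sharper analysis at the level of whole trajectories. We derive what we need
in place.

\head{Closest work.}
The model, the assumption and the bound with drift $\eta mH$ are due to \citet{deshmukh2026}, and
theirs is the only earlier proof we know. It chains four lemmas. Their Lemmas~2 and~3 are the first
two ideas above, and both remain in our proof as single steps. Their Lemmas~4 and~5 are the part
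specific to editing. The former transfers the loss between two state occupancies at the price of the
edit distances between corresponding prefixes. The latter bounds those distances by truncating a
maximum monotone matching and counting the pairs lost. The comparison with a terminated history
replaces both, and our proof does not establish or use the conclusion of either.

\section{A Short Patch-MDP Analysis}
\label{sec:theory}

\noindent\textbf{Setup.}
We work in the model of \citet{deshmukh2026}, given in full in Appendix~\ref{app:setup}. A policy
$\pi\in\Pi$ extends a history $s$ for $H$ steps, and a terminal symbol ends the collection of reward.
Its expected return is $J(\pi)$ and the optimum is $J^\star$. The optimality gap $\Delta(s,w)$ is the
value lost by playing $w$ at $s$, and $\Dmax$ bounds the gap of any token. We write
\[
  g_\pi(s)=\E_{w\sim\pi(\cdot\mid s)}[\Delta(s,w)]
\]
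for the expected gap, and $e(s,s')$ for the insertion--deletion distance between generated tokens.

\head{Learning protocol.}
In round $i=1,\dots,M$ the student $\pi_i$ produces an attempt $y$, and the projector returns a
correction $\tilde y$ whose tokens have zero gap. Both are padded to length $H$. Averaged over the
rounds, $m$ is the mean of $e(y,\tilde y)$ and $p$ is the probability that $y\ne\tilde y$.

\head{Fitting error.}
Along the corrections, the student disagrees with the projector at an average rate
$\tilde\varepsilon+\tilde\gamma_M$. Here $\tilde\varepsilon$ is the rate of the best fixed policy in
$\Pi$ and $\tilde\gamma_M$ is the student's excess over it. The regularity hypothesis is unchanged
from the original theorem.

\begin{assumption}[Prefix sensitivity; \citealp{deshmukh2026}]
\label{asmp:eta}
For all $\pi\in\Pi$ and all histories $s,s'$,
\[
  |g_\pi(s)-g_\pi(s')|\;\le\;\eta\,e(s,s').
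\]
\end{assumption}

\begin{theorem}[Best-iterate regret]
\label{thm:main}
Under Assumption~\ref{asmp:eta},
\[
  \min_{i\le M}\big[J^\star-J(\pi_i)\big]
  \;\le\;H\Dmax(\tilde\varepsilon+\tilde\gamma_M)+2\eta\,p\,H
  \;\le\;H\Dmax(\tilde\varepsilon+\tilde\gamma_M)+\eta\,m\,H .
\]
\end{theorem}

The outer inequality is Theorem~1 of \citet{deshmukh2026}, with the same constants.

\head{Horizon regimes.}
For full rewrites, $m=\Theta(H)$, the original drift term has order $\eta H^2$. Since $p\le1$,
Theorem~\ref{thm:main} bounds the drift by $2\eta H$ in that regime too. Under
Assumption~\ref{asmp:eta} as stated, the quadratic drift is thus slack in the estimate.

\section{Conclusion}
\label{sec:conclusion}

Prefix sensitivity and a terminal symbol together cap the expected gap at every nonempty history.
The regret bound for projected distillation follows by paying that cap wherever the attempt and its
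correction have parted, and paying the fitting error elsewhere.

\head{Limitations and future work.}
Like the original, the result concerns token disagreement and does not cover the contrastive loss
used in practice. It does not dispute the observed benefit of small edits, but it shows that an
explanation of that benefit through drift needs a different hypothesis. One candidate imposes
sensitivity only between an attempt and its own correction. Remark~\ref{rem:local} recovers the drift
$\eta mH$ for that variant, where we do not claim the improvement to $2\eta pH$.

\appendix

\section{Theoretical analysis}

\subsection{The Model and the Training Quantities}
\label{app:setup}

The definitions in this subsection are those of \citet{deshmukh2026}.

\begin{definition}[Patch MDP]
Fix a vocabulary containing a terminal symbol $\eos$, a horizon $H$, and a distribution $\rho$ on
problems. A \emph{history} $s=(x,y_{1:t})$ consists of a problem and $|s|=t\le H$ generated tokens. An
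action, or \emph{patch}, is a string $w$ that fits in the remaining budget, and it leads to the
concatenation $s\oplus w$. Each token earns a history-dependent reward in $[0,1]$, and $r(s,w)$ is the
total over the patch. A history containing $\eos$ is \emph{terminated}: it earns no further reward and
is padded to length $H$. A policy draws one token at a time, starting from $s_0=(x,\varnothing)$ with
$x\sim\rho$, and $J(\pi)$ is its expected total reward. The optimal value $V^\star$ vanishes at
terminated histories and at length $H$, and $J^\star=\E[V^\star(s_0)]$.
\end{definition}

\begin{definition}[Gap]
\label{def:gap}
Put $\Delta(s,w)=V^\star(s)-r(s,w)-V^\star(s\oplus w)\ge0$. At a terminated history all three terms
are zero, so $g_\pi=0$ there. We let $\Dmax$ be any upper bound on $\Delta(s,w)$ over histories $s$
and single tokens $w$. The constant $\sup_{s,w}\Delta(s,w)$ of the original theorem is such a bound.
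\end{definition}

\begin{definition}[Edit distance]
$e(s,s')$ is the least number of single-token insertions and deletions that turn the generated tokens
of $s$ into those of $s'$. Equivalently, $e(s,s')=|s|+|s'|-2L$, where $L$ is the length of a longest
common subsequence.
\end{definition}

\begin{definition}[Training quantities]
\label{def:training}
Round $i$ draws $x\sim\rho$, a rollout $y$ of $\pi_i\in\Pi$, and its correction $\tilde y$. We write
$\E_i$ and $\Pr_i$ for this draw, and $s_t=(x,y_{1:t})$ and $\tilde s_t=(x,\tilde y_{1:t})$ for the
prefixes. The projector's token at $\tilde s_t$ is $w^\star_t$, and it satisfies
$\Delta(\tilde s_t,w^\star_t)=0$. Set
\[
  \tilde\varepsilon_i(\pi)=\frac1H\,\E_i\sum_{t=0}^{H-1}\big(1-\pi(w^\star_t\mid\tilde s_t)\big),
  \qquad
  \tilde\varepsilon=\min_{\pi\in\Pi}\frac1M\sum_{i=1}^M\tilde\varepsilon_i(\pi),
  \qquad
  \tilde\gamma_M=\frac1M\sum_{i=1}^M\tilde\varepsilon_i(\pi_i)-\tilde\varepsilon,
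\]
\[
  m=\frac1M\sum_{i=1}^M\E_i\big[e(y,\tilde y)\big],
  \qquad
  p=\frac1M\sum_{i=1}^M{\Pr}_i\big[y\ne\tilde y\big].
\]
\end{definition}

\subsection{Proofs}

\subsubsection{The bound}
\label{app:bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a round $i$, and write $g=g_{\pi_i}$ and $\ell_t=1-\pi_i(w^\star_t\mid\tilde s_t)$. We claim that
for every draw and every $0\le t<H$,
\begin{equation}
\label{eq:step}
  g(s_t)\;\le\;\Dmax\,\ell_t+2\eta\,\mathbf 1[y\ne\tilde y].
\end{equation}
If $s_t=\tilde s_t$, the token $w^\star_t$ has gap zero at $s_t$ and every other token has gap at most
$\Dmax$, so $g(s_t)\le\Dmax\ell_t$. If $s_t\ne\tilde s_t$, then $y\ne\tilde y$ and $t\ge1$. Let $s'$
be $s_t$ with its last token overwritten by $\eos$, or $s_t$ itself if it is already terminated. Then
$g(s')=0$ and $e(s_t,s')\le2$, so Assumption~\ref{asmp:eta} gives $g(s_t)\le2\eta$. This proves
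\eqref{eq:step}.

Since $V^\star(s_H)=0$, the gaps along a rollout telescope:
\begin{equation}
\label{eq:tele}
  V^\star(s_0)-\sum_{t=0}^{H-1}r(s_t,y_{t+1})\;=\;\sum_{t=0}^{H-1}\Delta(s_t,y_{t+1}).
\end{equation}
Taking expectations, with $y_{t+1}\sim\pi_i(\cdot\mid s_t)$, and applying \eqref{eq:step} gives
\[
  J^\star-J(\pi_i)\;=\;\E_i\sum_{t=0}^{H-1}g(s_t)
  \;\le\;H\Dmax\,\tilde\varepsilon_i(\pi_i)+2\eta H\,{\Pr}_i[y\ne\tilde y].
\]
The minimum over $i$ is at most the average, which is the first inequality of the theorem. Turning a
string into a different one of the same length takes at least one deletion and one insertion, so
$2p\le m$, which is the second.
\end{proof}

\subsubsection{Scope of the argument}
\label{app:scope}

The proof is complete, and nothing below is needed for it. We record how it extends to the variants
that \citet{deshmukh2026} discuss, and when the drift term can be dropped.

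\begin{remark}[Terminated histories are within the assumption]
We apply Assumption~\ref{asmp:eta} only to two histories with the same problem and the same length
$t<H$, one of them terminated. The assumption is stated for all pairs. The original proof also applies
it between a terminated and an unterminated history whenever the attempt and the correction stop at
different times.
\end{remark}

\begin{remark}[A suboptimal projector]
If $\delta_t=\Delta(\tilde s_t,w^\star_t)$ may be positive, the first case of the proof adds
$\delta_t$ to the right side of \eqref{eq:step}. The bound then grows by $H\bar\delta$, where
$\bar\delta$ is the mean of $\delta_t$ over positions, draws and rounds. This gives Corollary~2 of
\citet{deshmukh2026}.
\end{remark}

\begin{remark}[Sensitivity along corrections only]
\label{rem:local}
\citet{deshmukh2026} note that their argument needs the Lipschitz inequality only at the pairs
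$(s_t,\tilde s_t)$. Under that weaker hypothesis, replace \eqref{eq:step} by
\[
  g(s_t)\;\le\;g(\tilde s_t)+\eta\,e(s_t,\tilde s_t)\;\le\;\Dmax\,\ell_t+\eta\,e(y,\tilde y),
\]
and sum as before to obtain the drift $\eta mH$. To see that $e(s_t,\tilde s_t)\le e(y,\tilde y)$, let
$L_t$ be the length of a longest common subsequence of $y_{1:t}$ and $\tilde y_{1:t}$. Dropping the
last token of a common subsequence at time $t+1$ leaves one at time $t$. Hence $L_{t+1}\le L_t+1$, and
$e(s_t,\tilde s_t)=2(t-L_t)$ is nondecreasing in $t$. This variant follows the original route, with
the matching argument replaced by the classical monotonicity of edit distance along diagonals
\citep{ukkonen1985}.
\end{remark}

The original definition of $\Dmax$ is a supremum over actions, which are patches, while the
accompanying discussion treats it as the cost of one token. Theorem~\ref{thm:main} holds under either
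reading. Under the first, the behavior-cloning argument of \citet{ross2010} removes both the drift and
the assumption.

\begin{proposition}[No drift when $\Dmax$ covers patches]
\label{prop:patch}
Suppose that $\Delta(s,w)\le\Dmax$ for every patch $w$, and that the projector's tokens are those of
its correction, $w^\star_t=\tilde y_{t+1}$. Then, without Assumption~\ref{asmp:eta},
\[
  \min_{i\le M}\big[J^\star-J(\pi_i)\big]\;\le\;H\Dmax(\tilde\varepsilon+\tilde\gamma_M).
\]
\end{proposition}
\begin{proof}
Fix $i$, $x$ and $\tilde y$, and draw a fresh rollout of $\pi_i$ on $x$. Without its padding it is a
single patch at $s_0$, so its return falls short of $V^\star(s_0)$ by at most $\Dmax$. If it equals
$\tilde y$, the shortfall is zero by \eqref{eq:tele}. This happens with probability at least
$\prod_t(1-\ell_t)\ge1-\sum_t\ell_t$, so the expected shortfall is at most $\Dmax\sum_t\ell_t$. Take
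$\E_i$ and average over $i$.
\end{proof}

\begin{remark}[With the one-token constant, the drift is needed]
Take one problem and the vocabulary $\{a,b,\eos\}$. Reward only the token that ends the rollout, with
$1-k/H$ if the rollout contains $k$ copies of $b$. Before termination $b$ has gap $1/H$ and the other
tokens have gap zero, so $0\le g_\pi\le1/H$ and we may take $\Dmax=\eta=1/H$. Let $\Pi$ consist of the
policy that starts with $b$ and afterwards repeats the last token, and let the projector return $a^H$.
The only disagreement is at $t=0$, so the fitting term is $1/H$. The attempt is $b^H$, so the regret is
$1=\eta pH$. The drift $2\eta pH$ is therefore optimal up to a factor of two as $H\to\infty$.
\end{remark}

\end{document}
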